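\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{vovk}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}

\title{Imitation and the Comparison of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A charlatan can manipulate a test of a single forecaster. The standard remedy is to compare him with a rival who knows the data-generating process. The charlatan, however, can read his rival's past forecasts, and the rival may respond by hiding what he knows. We solve the resulting infinite-horizon game for every analytic set of candidate processes. The largest probability with which an error-free test can expose the charlatan equals the largest probability with which a gradual disclosure of the truth can revise the forecasts by an infinite total of squared Hellinger distance. The finite derivative test of Kavaler and Smorodinsky is optimal for all these sets at once. We then find the exact metric entropy condition that guarantees that every error-free test can be manipulated. It covers Markov and hidden Markov models, and processes whose memory fades at rate $\rho$ permit manipulation if and only if $\rho<1/\sqrt2$. Finally, for a coin of unknown bias, withholding the forecast of day $t$ for $d_t$ days prevents manipulation if and only if $\sum_t d_t/t^2=\infty$.
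\end{abstract}

\section{Introduction}

Suppose that a town is served by two weather forecasters. One of them understands the local climate. The other does not, but he reads his rival's bulletin every evening, after both have gone on record for the day. Will the town ever find out which is which? The same question arises wherever advice is public, as it is for financial analysts, pollsters and competing prediction algorithms.

Kavaler and Smorodinsky \cite{KS} provide a framework in which to ask it. They rank two experts, each of whom may react to the other's past forecasts, and their axioms single out one ranking, the \emph{finite derivative test}. If one expert reports the true probabilities then, with high probability, either this test settles on him or the two experts nearly agree in all but a bounded number of periods. Al-Najjar and Weinstein \cite{AW} prove a dichotomy of the same form. Such a guarantee does not say when an ignorant forecaster is able to bring about the second alternative.

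Sometimes he is. If the weather is a coin of unknown bias, a charlatan who repeats yesterday's bulletin is right from the second day on. Of course, the informed expert may foresee this. He can round his forecasts, randomize, mislead, or release his knowledge a little at a time. The tester, for her part, can change the test. This paper determines what the two of them can achieve together. Three notions organize the answer.

\textbf{Paradigm} - A \emph{paradigm} is a set of stochastic processes that contains the true one. The charlatan knows the paradigm, whereas the informed expert knows the process.

\textbf{Manipulability} - A test is \emph{manipulable} on a paradigm if the charlatan has a strategy that is almost never dismissed, whichever process in the paradigm is true and whatever the informed expert does.

\textbf{Novelty} - Let the process be drawn from a prior, and let a public signal about it be released every morning. Each signal revises the forecast for that day. The \emph{novelty} of the paradigm is the supremum, over priors and signals, of the probability that the squared revisions have an infinite sum.

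\subsection{Results}

Theorem \ref{th:value} is a minimax theorem. Fix any analytic paradigm, for example any Borel one. Against every error-free test, the charlatan has a pure strategy that is dismissed with probability at most the novelty. Under the finite derivative test, a suitable prior and strategy let the informed expert come arbitrarily close to this probability against every charlatan, including one who randomizes. Hence all error-free tests are manipulable exactly when the novelty is zero. Moreover, no error-free test improves on the finite derivative test, even one designed for the paradigm at hand.

Theorem \ref{th:entropy} says how large a paradigm must be to have positive novelty. Suppose that its forecasts can be described to precision $2^{-k}$ by a list of $e^{H_k}$ forecasting rules. For processes whose forecasts stay away from $0$ and $1$, this guarantees manipulability if and only if
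\begin{equation}\label{eq:J}
J(H):=\sum_{j\ge0}\Big(\sum_{2^j\le k<2^{j+1}}2^{-k}\sqrt{H_k}\Big)^2
\end{equation}
is finite. Thus a charlatan can survive next to a fully informed and strategic rival on all Markov chains and hidden Markov models with positive parameters, and on large nonparametric classes. For comparison, a charlatan who follows a pure strategy and never reads his rival's forecasts induces a single measure. Facing an honest rival, he survives the finite derivative test for at most countably many biases of a coin.

Theorem \ref{th:delay} asks how much secrecy is needed to remove this difference. For a coin of unknown bias, let the informed expert's forecast for day $t$ be published $d_t$ days later. The charlatan can be exposed if and only if $\sum_t d_t/t^2=\infty$. A delay of order $t/\log t$ suffices, and one of order $t/\log^2t$ does not.

\subsection{Related literature}

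\emph{Single expert testing.} Foster and Vohra \cite{FV} show that a charlatan can be calibrated. Sandroni \cite{Sa} introduces the minimax argument for general tests, which is extended by Olszewski and Sandroni \cite{OS1} and Shmaya \cite{Sh}. Vovk and Shafer \cite{VS} pass a test by defeating a gambler who represents it. We use both ideas, together with a representation theorem of Vovk \cite{Vo}. Al-Najjar et al.\ \cite{ASSW} and Pomatto \cite{Po} escape manipulability by allowing the test to reject true theories outside a paradigm, and the latter characterizes the paradigms for which this works. Stewart \cite{St} tests an expert against the tester's prior, under a condition of divergent squared differences between their forecasts. A prior of that kind learns from outcomes only.

\emph{Multiple expert testing.} Al-Najjar and Weinstein \cite{AW} also study a Bayesian game between an informed and an uninformed expert. They show that the latter fares badly if he remains substantially uncertain about the true forecast in many periods. Feinberg and Stewart \cite{FS} show that, in the presence of an honest informed expert, a charlatan passes their cross-calibration test only on a topologically small set of processes. These results give sufficient conditions for exposure. Ours is necessary and sufficient, and it covers all error-free tests and all behavior of the informed expert. The axiomatic approach is due to Kavaler and Smorodinsky \cite{KS0,KS}, whose characterization of ideal tests restricts the strategies of both experts to a given set. We restrict only Nature. Olszewski and Sandroni \cite{OS2} prove manipulability when no expert is informed. Babichenko \cite{Ba} compares strategic decision makers who receive fresh private information in each period.

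\emph{Learning and repeated games.} Imitating an \emph{honest} expert is the problem of realizable online regression, characterized by Attias et al.\ \cite{At}. Doron-Arad, Mehalel and Mossel \cite{DMM} bound the imitator's total squared error by an entropy integral, which in our notation is of order $\sum_k4^{-k}H_k$. Remark \ref{re:honest} shows that finiteness of this sum is not enough against a strategic expert. For linear models, the $H^\infty$ bound of Hassibi, Sayed and Kailath \cite{HSK} already allows a teacher who errs arbitrarily. Measuring the use of private information by the variation of a martingale of beliefs goes back to Aumann and Maschler \cite{AM} and Mertens and Zamir \cite{MZ}, and Neyman \cite{Ne} bounds this variation by entropy.

\section{Model}

We work in the model of \cite{KS}. In every period $t=1,2,\ldots$ two experts simultaneously announce forecasts $f_t,g_t\in[0,1]$, and then an outcome $\omega_t\in\Omega=\{0,1\}$ is realized. The sequence $(f_t,g_t,\omega_t)_{t\ge1}$ is the \emph{play path}. We write $\omega^t=(\omega_1,\ldots,\omega_t)$, and likewise for other sequences. A forecast $p$ is the probability of the outcome $1$, and we put $p[1]=p$ and $p[0]=1-p$. For a sequence of forecasts $p_1,p_2,\ldots$ we put $p(\omega^t)=\prod_{n\le t}p_n[\omega_n]$. Logarithms are natural.

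A (pure) \emph{strategy} is an arbitrary function from past outcomes and the rival's past forecasts to $[0,1]$. An expert's own past forecasts can be recovered from these. A pair of strategies $(f,g)$ determines a play path for each $\omega\in\Omega^\infty$. The numbers $f(\omega^t)$ and $g(\omega^t)$ then define two probability measures on $\Omega^\infty$, again denoted $f$ and $g$.

A \emph{plan} is a strategy that depends on past outcomes only. Against a given pure $g$, every strategy $f$ produces the same play paths as some plan. A \emph{mixed strategy} is a strategy indexed by an independent random seed, such that the forecast at each history is measurable in the seed.

\subsection{Comparison tests}

\begin{definition}[\cite{KS}]
A \emph{test} is a sequence $T=(T_t)$, where $T_t\in[0,1]$, the rank of the first expert, is a Borel function of the first $t$ periods of play. It is \emph{error-free} if for all $(f,g)$, all $c\in(\frac12,1)$ and all measurable $A\subset\{\omega:\lim T_t>c\}$,
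\[
g(A)\le\tfrac{1-c}{c}f(A),
\]
and symmetrically with the roles of the experts exchanged. The \emph{finite derivative test} $\D$ is given by
\[
\D_{t+1}=\frac{f(\omega^t)}{f(\omega^t)+g(\omega^t)},
\]
with the value $\frac12$ if the denominator vanishes.
\end{definition}

The test $\D$ is error-free \cite[Theorem 1]{KS}. We say that $T$ \emph{dismisses} the second expert on a play path if $T_t\to1$ along it. Letting $c\to1$ shows that an error-free test satisfies
\begin{equation}\label{eq:safe}
g(\{\omega:T\text{ dismisses }g\})=0\qquad\text{for every pair of plans }(f,g).
\end{equation}
This is the only property of error-free tests that we use. Our manipulation results therefore hold equally for any Borel set of play paths that a correct forecaster almost surely avoids, such as the set on which he fails cross-calibration.

\subsection{Paradigms and disclosures}

A \emph{paradigm} is a nonempty set $\Lambda$ of probability measures on $\Omega^\infty$. It is \emph{analytic} if it is a continuous image of $\mathbb N^{\mathbb N}$, where measures carry the weak topology. Every Borel paradigm is analytic \cite{Ke}. Outcomes are drawn from some $P\in\Lambda$. The first expert knows $P$, and the second, the charlatan, knows only $\Lambda$.

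\begin{definition}
A test $T$ is \emph{manipulable} on $\Lambda$ if there is a strategy $g$ such that $P(T\text{ dismisses }g)=0$ for every $P\in\Lambda$ and every strategy $f$. The informed expert \emph{prevails} on $\Lambda$ if there is a probability distribution over pairs $(P,f)$, with $P\in\Lambda$ and $f$ a plan, under which $\D$ dismisses every mixed strategy with probability one.
\end{definition}

The next definition involves neither a test nor a charlatan.

\begin{definition}
A \emph{disclosure} on $\Lambda$ consists of a probability space of types $i$, a measure $P_i\in\Lambda$ for each type, and signals $s_t=s_t(i,\omega^{t-1})$ with values in finite sets $S_t$. The measures and signals are measurable in $i$. The disclosure is \emph{finite} if it has finitely many types.
\end{definition}

Draw a type $i$ and then draw $\omega$ from $P_i$, and write $\Pr$ and $\E$ for the joint law. Let $\F_t$ be the $\sigma$-algebra generated by $(s^t,\omega^t)$ and let $\G_t$ be the one generated by $(s^t,\omega^{t-1})$. The public forecasts before and after the signal of period $t$ are
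\[
r_t=\Pr(\omega_t=1\mid\F_{t-1}),\qquad q_t=\Pr(\omega_t=1\mid\G_t).
\]
We set them to $\frac12$ at histories of probability zero. For distributions $m,m'$ on a finite set, let $h^2(m,m')=\sum_z(\sqrt{m(z)}-\sqrt{m'(z)})^2$ be the squared Hellinger distance. It is at most $2$ and at most the Kullback--Leibler divergence. For two forecasts, $h^2(q,r)\ge(q-r)^2$.

\begin{definition}
The \emph{novelty} of $\Lambda$ is
\[
\nu(\Lambda)=\sup\ \Pr\Big(\sum_th^2(q_t,r_t)=\infty\Big),
\]
where the supremum is over all disclosures on $\Lambda$.
\end{definition}

The paradigm of all measures has novelty one: draw $\omega$ uniformly, let $P_i$ be the point mass on it, and signal $\omega_t$ in period $t$. Every value $c\in[0,1]$ occurs. For example, take the processes under which $\omega_1=1$ has probability $c$ and a first outcome of $0$ is followed by fair coin tosses.

\section{Exposing a charlatan}

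We first describe what each of the two experts can guarantee, and then show that the guarantees meet. For a disclosure, put $L_t=q(\omega^t)/r(\omega^t)$ and $L_0=1$. Almost surely, every $L_t$ is positive and finite.

\subsection{The informed expert}

A disclosure gives the informed expert a way to play: he generates the signals privately and announces $q_t$. For each type this is a plan. Part (a) of the next lemma is an instance of the criterion of Kabanov, Liptser and Shiryaev \cite{KLS}, whose short proof we include.

\begin{lemma}\label{le:informed}
Fix a disclosure and let $N=\{\sum_th^2(q_t,r_t)=\infty\}$.
\begin{enumerate}
\item[(a)] Almost surely, $L_t\to\infty$ on $N$, and $L_t$ has a positive finite limit off $N$.
\item[(b)] If the informed expert announces $q_t$, then $\D$ dismisses any mixed strategy almost surely on $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_t^2=h^2(q_t,r_t)$ and $x_t=\sqrt{r_t[\omega_t]/q_t[\omega_t]}-1>-1$. Then $\E[x_t\mid\G_t]=-h_t^2/2$ and $\E[(1+x_t)^2\mid\G_t]\le1$, so $\E[x_t^2\mid\G_t]\le h_t^2$. By the first identity,
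\begin{equation}\label{eq:hell}
\sqrt{r(\omega^t)/q(\omega^t)}\ \exp\Big(\tfrac12\sum_{n\le t}h^2(q_n,r_n)\Big)
\end{equation}
is a nonnegative supermartingale. It is therefore almost surely bounded, and $L_t\to\infty$ on $N$. Off $N$, the martingale $\sum(x_t+h_t^2/2)$ has finite predictable variation and converges, and $\sum x_t^2<\infty$. Hence $L_t^{-1/2}=\prod_{n\le t}(1+x_n)$ has a positive finite limit there.

For (b), fix the charlatan's seed. His forecast $g_t$ is a function of $\omega^{t-1}$ and $q^{t-1}$, so it is $\F_{t-1}$-measurable. Thus $g(\omega^t)/r(\omega^t)$ is a nonnegative supermartingale and is almost surely bounded. Dividing by $L_t$ gives $g(\omega^t)/q(\omega^t)\to0$ on $N$.
\end{proof}

\subsection{The charlatan}

Against a known disclosure, the charlatan's natural forecast is $r_t$. The difficulty is to find one strategy that answers every process and every rival.

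\begin{definition}
A set $\Lambda'$ of measures is \emph{$\epsilon$-small} if there is $K<\infty$ such that $\Pr(\sup_tL_t>K)\le\epsilon$ for every finite disclosure on $\Lambda'$. A plan $f$ \emph{outruns} a strategy $g$ at $\omega$ if there is no $C<\infty$ with $f(\omega^t)\le Cg(\omega^t)$ for all $t$.
\end{definition}

\begin{proposition}\label{pr:minimax}
Let $\epsilon\ge0$, and suppose that for every $\epsilon'>\epsilon$ the paradigm $\Lambda$ is a countable union of $\epsilon'$-small sets. Then there is a strategy $g^*$, with forecasts in $(0,1)$, such that $P(f\text{ outruns }g^*)\le\epsilon$ for every $P\in\Lambda$ and every plan $f$.
\end{proposition}

\begin{proof}
Represent a strategy by the array of numbers $G(\omega^t;x^{t-1})$, the probability it gives to $\omega^t$ when the rival announces $x_1,\ldots,x_{t-1}$. The arrays that arise are exactly the nonnegative solutions of
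\[
G(\emptyset)=1,\qquad G(\omega^t0;x^t)+G(\omega^t1;x^t)=G(\omega^t;x^{t-1}).
\]
They form a convex set, which is compact in the product topology.

Let $\Lambda'$ be $\epsilon'$-small with constant $K$, let $\eta>0$, and put $M=K/\eta$. For $P\in\Lambda'$, a plan $f$ and $n\in\mathbb N$, define
\[
u(G;P,f,n)=\E_P\min\Big\{1,\ \min_{t\le n:\,f(\omega^t)>0}\frac{M\,G(\omega^t;f^{t-1})}{f(\omega^t)}\Big\}.
\]
This function is concave and continuous in $G$.

Consider a distribution over finitely many triples $(P,f,n)$. Regard it as a finite disclosure whose signal $s_t$ is the forecast $f_t$. The public forecast $r_t$ is then a strategy for the charlatan. The process $f(\omega^t)/q(\omega^t)$ is a nonnegative supermartingale, so it stays below $1/\eta$ with probability at least $1-\eta$. Hence, with probability at least $1-\epsilon'-\eta$, we have $f(\omega^t)\le M\,r(\omega^t)$ for all $t$. The array of $r$ therefore gives $u$ an average of at least $1-\epsilon'-\eta$.

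By the minimax theorem \cite{Si}, for each finite set of triples there is an array with $u\ge1-\epsilon'-\eta$ on all of them. By compactness, one array $G$ does this for all triples. Letting $n\to\infty$ gives
\begin{equation}\label{eq:uniform}
\E_P\min\Big\{1,\ \inf_{t:\,f(\omega^t)>0}\frac{M\,G(\omega^t;f^{t-1})}{f(\omega^t)}\Big\}\ge1-\epsilon'-\eta
\end{equation}
for all $P\in\Lambda'$ and all plans $f$. The integrand vanishes where $f$ outruns $G$, so that event has probability at most $\epsilon'+\eta$.

For each $m\in\mathbb N$, apply this with $\epsilon'=\epsilon+1/m$ and $\eta=1/m$ to every member of a countable cover of $\Lambda$ by $\epsilon'$-small sets. Let $g^*$ correspond to a convex combination, with positive weights, of the resulting arrays and the array $2^{-t}$. A plan that outruns $g^*$ at $\omega$ outruns each component there. Hence $P(f\text{ outruns }g^*)\le\epsilon+2/m$ for all $m$.
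\end{proof}

To pass from likelihood ratios to arbitrary tests we need the following result. A \emph{farthingale} is a function $V$, from finite strings $z=(p_1,y_1,\ldots,p_n,y_n)\in([0,1]\times\Omega)^n$ to $[0,\infty]$, such that $V(z)=pV(z,p,1)+(1-p)V(z,p,0)$ for all $z$ and $p$. Here $0\cdot\infty=0$.

\begin{vovk}[Vovk {\cite[Theorem 1]{Vo}}]
Let $B\subset([0,1]\times\Omega)^\infty$ be Borel. Suppose that $B$ has probability zero whenever each $p_n$ is a function of $y^{n-1}$ and $y_n$ is drawn according to $p_n$. Then for every $\delta>0$ there is a farthingale with $V(\emptyset)\le\delta$ whose upper limit along every sequence in $B$ is at least $1$.
\end{vovk}

\begin{proposition}\label{pr:alltests}
Let $g^*$ satisfy the conclusion of Proposition \ref{pr:minimax}. For every error-free test $T$ there is a strategy $g$ such that $P(T\text{ dismisses }g)\le\epsilon$ for every $P\in\Lambda$ and every strategy $f$.
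\end{proposition}

\begin{proof}
Let $B$ be the set of sequences $(p_n,y_n)_n$ such that $T$ dismisses the second expert on the play path $f_t=p_{2t-1}$, $g_t=p_{2t}$, $\omega_t=y_{2t}$. This set is Borel. To check the hypothesis of Vovk's theorem, generate the odd outcomes as $y_{2t-1}=1_{\{U_t<p_{2t-1}\}}$, with the $U_t$ independent and uniform on $[0,1]$. Given $(U_t)$, the odd and the even forecasts form a pair of plans, and $\omega$ is distributed according to the second. By \eqref{eq:safe}, $B$ has probability zero.

Let $V_k$ be the farthingale obtained for $\delta=4^{-k}$, and let $V=1+\sum_{k\ge1}2^kV_k$. This is a positive farthingale with $V(\emptyset)\le2$, and it is unbounded along every sequence in $B$.

The charlatan plays $g^*$ against a fictitious rival $\tilde f$, and keeps a string $z_t$, starting from $z_0=\emptyset$. In period $t$ he announces $g_t=g^*(\omega^{t-1},\tilde f^{t-1})$. After seeing $f_t$, he picks the least $y$ for which $z'=(z_{t-1},f_t,y)$ satisfies $V(z')\le V(z_{t-1})$. Such a $y$ exists by the farthingale identity. He then sets
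\[
\tilde f_t[a]=g_t[a]\,\frac{V(z',g_t,a)}{V(z')}\quad(a\in\Omega),\qquad z_t=(z',g_t,\omega_t).
\]
Since $0<g_t<1$, all these values of $V$ are finite, and $\tilde f_t$ is a forecast. By induction,
\[
V(z_t)\le2\,\tilde f(\omega^t)/g(\omega^t).
\]
For a fixed strategy $f$, the forecast $\tilde f_t$ is a function of $\omega^{t-1}$, so $\tilde f$ is a plan. If $T$ dismisses $g$ at $\omega$, then $V(z_t)$ is unbounded, and so $\tilde f$ outruns $g^*$ at $\omega$. This has $P$-probability at most $\epsilon$.
\end{proof}

\subsection{The value of the game}

If $\Lambda$ is not $\epsilon$-small, the informed expert can build any finite lead with probability more than $\epsilon$. However, each target needs its own prior, and the process is drawn only once. We show that these priors can be nested, so that the expert can give away everything he has used so far and still know enough to gain again.

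\begin{lemma}\label{le:late}
If $\Lambda'$ is not $\epsilon$-small, then for every $m\in\mathbb N$ and $\eta>0$ there are a finite disclosure on $\Lambda'$ and $n>m$ such that $\Pr(\max_{m<t\le n}L_t/L_m>2)>\epsilon-\eta$.
\end{lemma}

\begin{proof}
Choose a finite disclosure with $\Pr(\sup_tL_t>2^{m+1}/\eta)>\epsilon$. The variable $\prod_{t\le m}1/r_t[\omega_t]$ has expectation at most $2^m$ and dominates $L_0,\ldots,L_m$. Outside an event of probability at most $\eta$, these are all at most $2^m/\eta$. Hence $\Pr(\sup_{t>m}L_t/L_m>2)>\epsilon-\eta$, and a large $n$ will do.
\end{proof}

\begin{proposition}\label{pr:nest}
If $\Lambda$ is analytic and is not a countable union of $\epsilon$-small sets, then $\nu(\Lambda)\ge\epsilon$.
\end{proposition}

\begin{proof}
We begin as in the proof of the perfect set theorem \cite{Ke}. Let $\varphi:\mathbb N^{\mathbb N}\to\Lambda$ be a continuous surjection. Remove from $\mathbb N^{\mathbb N}$ every cylinder whose image is a countable union of $\epsilon$-small sets, and call the remainder $X$. There are countably many cylinders, so the image of the removed part is also such a union. Thus $X\ne\emptyset$. Moreover, if a cylinder $U$ meets $X$, then $\varphi(U\cap X)$ is not $\epsilon$-small, since otherwise $U$ would have been removed.

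We construct times $0=n_0<n_1<\cdots$ and a finitely branching tree. A node $i$ of depth $k$ carries:
\begin{itemize}
\item a weight, equal to the sum of the weights of its children;
\item a point $x_i\in X$, and a cylinder $U_i\ni x_i$ of length at least $k$ that is contained in the cylinder of its parent;
\item a rule for the signals of periods $t\le n_k$, which extends the rule of its parent.
\end{itemize}
The nodes of depth $k$, with the measures $P_i=\varphi(x_i)$, form a finite disclosure up to period $n_k$. We call it the $k$th disclosure. The root has weight one and cylinder $\mathbb N^{\mathbb N}$.

Suppose that depth $k-1$ has been constructed, and let $m=n_{k-1}+1$. For each node $i$ of that depth, apply Lemma \ref{le:late} to $\varphi(U_i\cap X)$ with this $m$ and $\eta=1/k$. Call the result the auxiliary disclosure of $i$, and let $n_k$ be the largest of the horizons obtained. The types of the auxiliary disclosure become the children of $i$. They share its weight according to their probabilities, and each receives a point of $U_i\cap X$ that represents its measure.

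A child sends its parent's signals until period $m-1$. In period $m$ it sends the name of its parent together with its first $m$ auxiliary signals. After that it sends its auxiliary signals. The signals before period $m$ are functions of the parent and the outcomes. So for $t>m$, the public information consists exactly of the parent and the public information of the parent's auxiliary disclosure, and $q_t,r_t$ are those of that disclosure. Consequently, in the $k$th disclosure,
\begin{equation}\label{eq:Ek}
\Pr(A_k)>\epsilon-1/k,\qquad\text{where }A_k=\Big\{\max_{m<t\le n_k}L_t/L_m>2\Big\}.
\end{equation}

The probability in \eqref{eq:Ek} is a function of the law of $(s^{n_k},\omega^{n_k})$, which is a distribution on a finite set. This function is lower semicontinuous, because at an atom of positive mass each $L_t$ is continuous in the law. Hence \eqref{eq:Ek} holds for every law within some total variation distance $\delta_k>0$. For each node $j$ of depth $k$, choose the cylinder $U_j\ni x_j$ so small that, for all $x\in U_j$, the laws of $\omega^{n_k}$ under $\varphi(x)$ and $\varphi(x_j)$ are within $\delta_k$. This completes the induction.

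Now let the types be the infinite branches of the tree, distributed according to the weights. The cylinders along a branch intersect in a single point $x$, which depends continuously on the branch. The branch has the measure $\varphi(x)\in\Lambda$ and sends the signals prescribed by its nodes. Given that the branch passes through a node $j$ of depth $k$, the signals up to $n_k$ follow the rule of $j$, and $\omega$ is drawn from a mixture of the measures $\varphi(x)$ with $x\in U_j$. The law of $(s^{n_k},\omega^{n_k})$ is therefore within $\delta_k$ of its law in the $k$th disclosure.

So \eqref{eq:Ek} holds in this one disclosure for every $k$. With probability at least $\epsilon$, infinitely many $A_k$ occur. On that event $L_t$ has no positive finite limit, and Lemma \ref{le:informed}(a) gives $\sum_th^2(q_t,r_t)=\infty$.
\end{proof}

The three propositions combine to give our first main result.

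\begin{theorem}\label{th:value}
Let $\Lambda$ be an analytic paradigm.
\begin{enumerate}
\item[(a)] For every error-free test $T$ there is a pure strategy $g$ such that $P(T\text{ dismisses }g)\le\nu(\Lambda)$ for every $P\in\Lambda$ and every strategy $f$.
\item[(b)] For every $\eta>0$ there is a distribution over pairs $(P,f)$, with $P\in\Lambda$ and $f$ a plan, under which $\D$ dismisses every mixed strategy with probability at least $\nu(\Lambda)-\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{pr:nest}, $\Lambda$ is a countable union of $\epsilon'$-small sets for every $\epsilon'>\nu(\Lambda)$. Propositions \ref{pr:minimax} and \ref{pr:alltests} now give (a). Part (b) follows from Lemma \ref{le:informed}(b).
\end{proof}

\begin{corollary}
For an analytic paradigm $\Lambda$, the following are equivalent: every error-free test is manipulable on $\Lambda$; the test $\D$ is manipulable on $\Lambda$; and $\nu(\Lambda)=0$.
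\end{corollary}

\section{An entropy criterion}

In this section we relate manipulability to the size of the paradigm. Call a measure $P$ \emph{interior} if, for some $\gamma>0$, the probability $P(1\mid w)$ lies in $[\gamma,1-\gamma]$ for every finite word $w$ of outcomes. Let $H=(H_k)_{k\ge1}$ be a nondecreasing sequence in $[0,\infty)$.

\begin{definition}
A paradigm of interior measures has \emph{entropy at most $H$} if, for every $k\ge1$, there is a set of at most $e^{H_k}$ plans such that every $P$ in the paradigm satisfies $\sup_w|P(1\mid w)-\pi(w)|\le2^{-k}$ for some plan $\pi$ in the set.
\end{definition}

\begin{theorem}\label{th:entropy}
Let $J(H)$ be as in \eqref{eq:J}.
\begin{enumerate}
\item[(a)] If $J(H)<\infty$, then every error-free test is manipulable on every paradigm of interior measures with entropy at most $H$. The same holds on any countable union of such paradigms, each with its own $H$.
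\item[(b)] If $J(H)=\infty$, then there is a compact paradigm of interior product measures, with entropy at most $H$, on which the informed expert prevails.
\end{enumerate}
\end{theorem}

The criterion cuts Dudley's entropy series \cite{Du} into pieces, each running from some precision $\delta$ to $\delta^2$, and asks that the pieces be square summable. It lies between two familiar quantities:
\[
\sum_k4^{-k}H_k\ \le\ J(H)\ \le\ \Big(\sum_k2^{-k}\sqrt{H_k}\Big)^2 .
\]
Its finiteness is equivalent to neither of theirs, as the growth rates $4^k/k^2$ and $4^k/(k\log k)^2$ show.

The reason for this form is as follows. The informed expert holds about $H_k$ bits that move forecasts by $2^{-k}$. Releasing them one at a time earns him squared revisions totalling $\sum_k4^{-k}H_k$. He does better by hinting at many bits in each signal, because their effects then add up before they are squared. But hints take time, and meanwhile the outcomes reveal his coarse bits. Near the threshold, releasing the bits of precision $\delta^2$ takes about $\delta^{-4}$ periods, and by then the outcomes have revealed the bits of precision $\delta$.

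Part (a) rests on the following estimate. Its proof and the proof of part (b) are in Appendix \ref{app}.

\begin{proposition}\label{pr:chain}
There is an absolute constant $C$ such that $\E\sum_t(q_t-r_t)^2\le C\,J(H)$ for every finite disclosure on a paradigm with entropy at most $H$.
\end{proposition}

\begin{lemma}\label{le:small}
Suppose that all conditional probabilities of the measures in $\Lambda'$ lie in $[\gamma,1-\gamma]$, and that $\E\sum_t(q_t-r_t)^2\le B<\infty$ for all finite disclosures on $\Lambda'$. Then $\Lambda'$ is $\epsilon$-small for every $\epsilon>0$.
\end{lemma}

\begin{proof}
Given $\G_t$, the mean of $\log(L_t/L_{t-1})$ is the Kullback--Leibler divergence of $q_t$ from $r_t$. This is at most $(q_t-r_t)^2/(r_t(1-r_t))\le2(q_t-r_t)^2/\gamma$. So $\E\log L_\tau\le2B/\gamma$ for every bounded stopping time $\tau$. The negative part of $\log L_\tau$ has mean at most $\E[1/L_\tau]\le1$. Stopping when $L_t$ first exceeds $K>1$ gives $\Pr(\sup_tL_t>K)\le(1+2B/\gamma)/\log K$.
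\end{proof}

\begin{proof}[Proof of Theorem \ref{th:entropy}(a)]
Write each paradigm as the union over $m$ of its measures with conditional probabilities in $[1/m,1-1/m]$. By Proposition \ref{pr:chain} and Lemma \ref{le:small}, each piece is $\epsilon$-small for every $\epsilon>0$. Apply Propositions \ref{pr:minimax} and \ref{pr:alltests} with $\epsilon=0$.
\end{proof}

\begin{remark}
The guarantee is uniform in time. If $J(H)<\infty$ and one $\gamma$ serves the whole paradigm, then \eqref{eq:uniform} and Markov's inequality give the following. For every $\epsilon>0$ the charlatan has a strategy that, for all $P$ and $f$, keeps his rank $1-\D_t$ above $\delta$ at all times with probability at least $1-\epsilon$. Here $\delta>0$ depends only on $\epsilon$, $\gamma$ and $J(H)$.
\end{remark}

We now apply the criterion to two standard families.

\begin{example}[Fading memory]
For $\rho\in(0,1)$, let $\Lambda_\rho$ consist of the interior measures $P$ for which there is $C$ such that $|P(1\mid w)-P(1\mid w')|\le C\rho^l$ whenever $w$ and $w'$ end with the same $l$ outcomes. It contains the interior Markov chains of every order. \emph{If $\rho<1/\sqrt2$, every error-free test is manipulable on $\Lambda_\rho$. If $\rho\ge1/\sqrt2$, the informed expert prevails on it.}

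For the first claim, fix $C$ and let $l$ be least with $C\rho^l\le2^{-k-1}$. The values $P(1\mid w)$ for $|w|\le l$, rounded to the nearest multiple of $2^{-k}$, determine all forecasts to within $2^{-k}$. So we may take $H_k=O(k2^{pk})$ with $p=\log2/\log(1/\rho)<2$, and $J(H)<\infty$. Take the union over integers $C$.

For the second claim, attach an independent fair sign $\xi_v$ to each nonempty word $v$, and let
\[
P_\xi(1\mid w)=\tfrac12+c\sum_{v\text{ a suffix of }w}\rho^{|v|}\xi_v,\qquad c=\tfrac{1-\rho}4.
\]
Then $P_\xi\in\Lambda_\rho$. Let $s_t$ list the signs of the suffixes of $\omega^{t-1}$. Signs not listed before period $t$ have affected nothing observed, so they are independent and fair given $\F_{t-1}$. Hence $\E[(q_t-r_t)^2\mid\F_{t-1}]$ is the sum of $c^2\rho^{2|v|}$ over the words first listed in period $t$. Almost surely every word occurs, so these terms add up to $c^2\sum_l(2\rho^2)^l=\infty$. L\'evy's extension of the Borel--Cantelli lemma gives $\sum_t(q_t-r_t)^2=\infty$ almost surely, and Lemma \ref{le:informed} applies.
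\end{example}

\begin{example}[Hidden Markov models]
\emph{Every error-free test is manipulable on the paradigm of all hidden Markov models with finitely many states and positive parameters.} Fix the number of states and a lower bound $\gamma$ on the initial, transition and emission probabilities. The belief about the hidden state is updated by a positive diagonal matrix followed by the transition matrix. In Hilbert's projective metric the first is an isometry, and the second contracts by a factor $\tau(\gamma)<1$ \cite{Bi}. Changing the parameters by $\delta$ perturbs the initial belief and each update by $O(\delta/\gamma)$. It therefore perturbs every forecast by $O(\delta/(\gamma(1-\tau)))$, uniformly over histories. Hence $H_k=O(k)$, and Theorem \ref{th:entropy}(a) applies to the countable union.
\end{example}

\section{Delayed publication}

A tester who fears imitation can hold forecasts back. Let $d_1\le d_2\le\cdots$ be positive integers, and suppose that the charlatan may use $f_u$ only from period $u+d_u$ on. He still sees the outcomes immediately. The model studied so far is the case $d_u\equiv1$.

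\begin{theorem}\label{th:delay}
Let $\Lambda$ consist of the iid measures with parameter $\theta\in(0,1)$, and restrict the charlatan to strategies that respect the delays.
\begin{enumerate}
\item[(a)] If $\sum_td_t/t^2<\infty$, every error-free test is manipulable on $\Lambda$.
\item[(b)] If $\sum_td_t/t^2=\infty$, the informed expert prevails on $\Lambda$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app}. By period $t$ the outcomes alone reduce the variance of $\theta$ to order $1/t$. That is all the informed expert has left to disclose, and he can profit from it for $d_t$ periods. He can repeat this each time $t$ grows by a constant factor, which leads to the series $\sum_kd_{2^k}/2^k$.

\section{Concluding remarks}

We have determined the probability with which an error-free test can expose a charlatan who reads the forecasts of an informed rival. Theorem \ref{th:value} gives the answer for each analytic paradigm. Theorem \ref{th:entropy} is the best possible statement in terms of entropy alone, although a paradigm of large entropy may permit manipulation for other reasons, for example because it is countable.

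Additional informed experts do not help. If a test of several experts almost never dismisses a correct forecaster, the proof of Proposition \ref{pr:alltests} applies with one auxiliary round for each rival. On the other hand, our charlatan is obtained by compactness, and we do not know when he can be made computationally efficient. Our manipulation results also rely on \eqref{eq:safe} for all pairs of plans. They do not cover tests that may dismiss a correct forecaster whose measure lies outside the paradigm.

\subsection{Implications}

The finite derivative test was derived in \cite{KS} from axioms that make no reference to incentives. Theorem \ref{th:value} gives it a strategic justification as well. A tester who uses it needs no knowledge of the paradigm, and she gives up nothing in her ability to expose a charlatan.

That ability depends on how much there is to know. On the parametric models considered above, an expert's knowledge is used up as he demonstrates it, and no way of pacing its release gives him a decisive lead. A public track record can then show that an adviser's forecasts are good without establishing that he is their source. An institution that wants to reward the source must keep forecasts confidential, and even for a coin the required delay is almost as long as the record itself.

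\appendix
\section{Missing proofs}\label{app}

\subsection{An entropy criterion}

\begin{proof}[Proof of Proposition \ref{pr:chain}]
The proof uses chaining with truncation, in the spirit of Ossiander \cite{Os}, and an entropy bound on learning of the kind used by Gossner \cite{Go}.

Write $J=J(H)$ and $a_k=2^{-k}\sqrt{H_k}$, so that $\sum_ka_k^2\le J$. For $k\ge1$, let $\pi_k$ be a plan from the $k$th approximating set that is within $2^{-k}$ of $P_i$. It is a function of the type. Put $\pi_0\equiv\frac12$ and $Z_k=(\pi_{k-1},\pi_k)$, which takes at most $e^{2H_k}$ values. Let $p_t=P_i(1\mid\omega^{t-1})$, so that $q_t=\E[p_t\mid\G_t]$ and $r_t=\E[p_t\mid\F_{t-1}]$. We write $I$ for conditional mutual information.

\emph{Step 1: what the signals reveal.} Let $\eta_{k,t}$ be the Hellinger distance between the laws of $Z_k$ given $\G_t$ and given $\F_{t-1}$. Then $\eta_{k,t}^2\le2$ and $\E\eta_{k,t}^2\le I(Z_k;s_t\mid\F_{t-1})$. By the chain rule, these informations sum over $t$ to at most $2H_k$. Thus $e_{k,t}=2^{-k}\eta_{k,t}$ satisfies
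\begin{equation}\label{eq:budget}
\sum_t\E\,e_{k,t}^2\le2a_k^2.
\end{equation}

\emph{Step 2: what the outcomes reveal.} Let $\sigma_t^2=\operatorname{Var}(p_t\mid\F_{t-1})\le\frac14$. If $\sigma_t=0$ then $q_t=r_t$, and we ignore the period. Otherwise define the integer $\kappa_t\ge1$ by $2^{-\kappa_t-1}<\sigma_t\le2^{-\kappa_t}$. We claim that
\begin{equation}\label{eq:count}
\E\,\#\{t:\kappa_t=\kappa\}\le4^{\kappa+2}H_{\kappa+2}=16^{\kappa+2}a_{\kappa+2}^2.
\end{equation}
Condition on a history $(s^{t-1},\omega^{t-1})$ with $\kappa_t=\kappa$. Given $\pi_{\kappa+2}$ as well, $p_t$ is within $2^{-\kappa-2}$ of a constant. So the conditional mean of $p_t$ given $\pi_{\kappa+2}$ has variance at least $\sigma_t^2-4^{-\kappa-2}\ge4^{-\kappa-2}$. By Pinsker's inequality, the mutual information between $\pi_{\kappa+2}$ and $\omega_t$ at this history is at least $4^{-\kappa-2}$. On the other hand,
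\[
\sum_tI(\pi_{\kappa+2};\omega_t\mid\F_{t-1})\le\sum_tI(\pi_{\kappa+2};s_t,\omega_t\mid\F_{t-1})\le H_{\kappa+2}.
\]
This proves \eqref{eq:count}.

\emph{Step 3: one period.} Fix $t$ and a history $(s^{t-1},\omega^{t-1})$, and let $Y=p_t-r_t$. The closed interval of radius $2^{-k}$ around $\pi_k(\omega^{t-1})-r_t$ contains $Y$. Let $Y_k$ be its point nearest to zero. Then $Y_0=0$, each $Y_k$ lies between $0$ and $Y$, and $|Y-Y_k|\le2^{1-k}$. The differences $\Delta_k=Y_k-Y_{k-1}$ are functions of $Z_k$. They sum to $Y$, and
\[
|\Delta_k|\le\min\{|Y|,\,4\cdot2^{-k}\}.
\]
Let $m_k$ and $m_k'$ be the laws of $Z_k$ before and after the signal $s_t$. Then
\[
q_t-r_t=\sum_k\sum_z\Delta_k(z)\big(m_k'(z)-m_k(z)\big).
\]
Use the identity $m'-m=2\sqrt m(\sqrt{m'}-\sqrt m)+(\sqrt{m'}-\sqrt m)^2$, and apply Cauchy--Schwarz to its first term. This gives
\[
|q_t-r_t|\le\sum_k2\eta_{k,t}\min\{\sigma_t,4\cdot2^{-k}\}+\sum_k4\cdot2^{-k}\eta_{k,t}^2.
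\]
Split the first sum at $\kappa=\kappa_t$ and at $4\kappa$. We obtain
\begin{equation}\label{eq:four}
|q_t-r_t|\le2\sum_{k<\kappa}2^{k-\kappa}e_{k,t}+8\sum_{\kappa\le k<4\kappa}e_{k,t}+16\sqrt2\cdot16^{-\kappa}+4\sum_k2^{-k}\eta_{k,t}^2.
\end{equation}

\emph{Step 4: summation.} It suffices to show that the square of each of the four terms in \eqref{eq:four}, summed over $t$, has mean $O(J)$.

By Cauchy--Schwarz, $(\sum_{k<\kappa}2^{k-\kappa}e_{k,t})^2\le\sum_ke_{k,t}^2$. Since $\eta_{l,t}^2\le2$, we also have
\[
\Big(\sum_k2^{-k}\eta_{k,t}^2\Big)^2\le2\sum_k2^{-k}\eta_{k,t}^2\sum_{l\ge k}2\cdot2^{-l}=8\sum_ke_{k,t}^2.
\]
So \eqref{eq:budget} handles the first and fourth terms. By \eqref{eq:count}, the third term contributes at most $512\sum_\kappa256^{-\kappa}16^{\kappa+2}a_{\kappa+2}^2=O(J)$.

For the second term, the range $[\kappa,4\kappa)$ lies in one of the intervals $W_j=[2^j,2^{j+3})$. By Minkowski's inequality and \eqref{eq:budget},
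\[
\E\sum_t\Big(\sum_{\kappa_t\le k<4\kappa_t}e_{k,t}\Big)^2\le\sum_j\E\sum_t\Big(\sum_{k\in W_j}e_{k,t}\Big)^2\le2\sum_j\Big(\sum_{k\in W_j}a_k\Big)^2\le18J.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:entropy}(b)]
\emph{Step 1: the scales.} For a sequence $x$, let $\|x\|^2=\sum_j(\sum_{2^j\le k<2^{j+1}}|x_k|)^2$. This defines a norm, and $a_k=2^{-k}\sqrt{H_k}$ has $\|a\|=\infty$. With $H_0=0$, put
\[
N_k=\min\{4^k,\ \lfloor H_k\rfloor-\lfloor H_{k-1}\rfloor\},\qquad b_k=2^{-k}\sqrt{N_k}.
\]
We claim that $\|b\|=\infty$. This is clear if $N_k=4^k$ infinitely often. Otherwise $H_k\le c+N_1+\cdots+N_k$ for a constant $c$, so $a_k\le2^{-k}\sqrt c+\sum_{0\le l<k}2^{-l}b_{k-l}$. Shifting a sequence by $l$ places moves each entry across at most $l$ dyadic intervals, and so multiplies the norm by at most $l+1$. Hence $\|a\|\le\sqrt c+4\|b\|$, which proves the claim.

Cut each interval $[2^j,2^{j+1})$ with $j\ge2$ into two halves, and call the halves windows. A window $W$ with least element $m$ lies in $[m,3m/2)$. The numbers $\beta_W=\sum_{k\in W}b_k$ satisfy $\sum_W\beta_W^2=\infty$. Discard the windows with $\beta_W<100\cdot2^{-m/2}$. The sum over the remaining windows still diverges.

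\emph{Step 2: the paradigm.} Partition time into consecutive blocks, with a block of length $n=8^m$ for each remaining window $W$. For $k\in W$ we have $N_k\le4^k\le n$. For each such $k$ with $N_k>0$, partition the block into $N_k$ groups of at least $n/(2N_k)$ periods each. Attach a sign to each group, and let $\xi_{k,t}$ be the sign of the level-$k$ group that contains $t$. Put $\xi_{k,t}=0$ if $N_k=0$. Let the outcomes be independent, where $\omega_t=1$ has probability
\[
\tfrac12+\theta_t,\qquad\theta_t=\sum_{k\in W}2^{-k}\xi_{k,t},\qquad|\theta_t|\le2^{1-m}\le\tfrac18.
\]
Let $\Lambda$ be the set of measures obtained from all choices of signs. It is compact. Deleting all terms of level above $k$ changes each forecast by at most $2^{-k}$, and leaves at most $2^{N_1+\cdots+N_k}\le e^{H_k}$ plans. So $\Lambda$ has entropy at most $H$.

\emph{Step 3: the disclosure.} The type is a sequence of independent fair signs $(s_t)$, and $s_t$ is the signal of period $t$. The sign of a group is the sign of the sum of $s_t$ over that group, with ties resolved as $+1$. Different blocks are independent. Hence the variables
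\[
V_W=\sum_{t\text{ in the block of }W}(q_t-r_t)^2
\]
are independent. Fix $W$ and write $V=V_W$ and $\beta=\beta_W$. In the rest of this step, sums over $t$ run over the block of $W$.

The conditional expectations of any one sign form a martingale bounded by $1$, so its squared increments have total mean at most $1$. There are $N_k$ signs of level $k$, and Minkowski's inequality gives
\begin{equation}\label{eq:second}
(\E V)^{1/2}\le\sum_{k\in W}2^{-k}\sqrt{N_k}=\beta.
\end{equation}

For a lower bound, recall that a sum of $l$ independent fair signs has mean absolute value at least $\sqrt{l/3}$. Therefore
\[
\E\sum_ts_t\theta_t\ge\sum_{k\in W:\,N_k>0}2^{-k}N_k\sqrt{\frac n{6N_k}}=\frac{\beta\sqrt n}{\sqrt6}.
\]
Let $y_t=\E[s_t\mid\F_{t-1}]$, and consider the Kullback--Leibler divergence of the law of the block's signals and outcomes from the uniform law. Conditioning on all the signals first shows that it is at most $4\E\sum_t\theta_t^2\le16n4^{-m}$. Expanding it in chronological order and using Pinsker's inequality shows that it is at least $\frac12\E\sum_ty_t^2$. By Cauchy--Schwarz,
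\[
\E\sum_ty_t\theta_t\le(32n4^{-m})^{1/2}(4n4^{-m})^{1/2}\le12n4^{-m}=12\cdot2^{-m/2}\sqrt n\le0.12\,\beta\sqrt n.
\]
The variable $s_t-y_t$ is $\G_t$-measurable and has mean zero given $\F_{t-1}$. It follows that
\[
\frac{\beta\sqrt n}4\le\E\sum_t(s_t-y_t)\theta_t=\E\sum_t(s_t-y_t)(q_t-r_t)\le2\sqrt n\ \E\sqrt V.
\]
So $\E\sqrt V\ge\beta/8$. By \eqref{eq:second} and the Paley--Zygmund inequality, $\Pr(\sqrt V\ge\beta/16)\ge1/256$.

\emph{Step 4: conclusion.} Since $\sum_W\beta_W^2=\infty$, we have $\sum_W\E\min\{V_W,1\}=\infty$. By independence, $\sum_t(q_t-r_t)^2=\sum_WV_W=\infty$ almost surely. By Lemma \ref{le:informed}, the informed expert prevails.
\end{proof}

\begin{remark}\label{re:honest}
Take $H_k=4^k/k^2$ in this construction. The informed expert prevails, but he cannot do so by reporting the true probabilities. A true forecast determines every sign in use in that period. Consider a charlatan who plugs in the signs he has learned and replaces the others by zero. He errs by at most $2^{1-k}$, where $k$ is the least level of a sign in use for the first time. His total squared error is thus at most $4\sum_k4^{-k}N_k<\infty$. By Kakutani's theorem \cite{Ka}, his induced measure is equivalent to $P$. By \eqref{eq:safe}, every error-free test dismisses him with probability zero.
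\end{remark}

\subsection{Delayed publication}

\begin{proof}[Proof of Theorem \ref{th:delay}(a)]
Let $u(t)$ be the largest $u$ with $u+d_u\le t$, or $0$ if there is none. Redefine $r_t$ as the probability of $\omega_t=1$ given $(s^{u(t)},\omega^{t-1})$, and redefine $L_t$ and smallness accordingly.

Lemma \ref{le:small} holds with the same proof. So does Proposition \ref{pr:minimax}, with arrays $G(\omega^t;x^{u(t)})$, and it yields a strategy $g^*$ that respects the delays. In Proposition \ref{pr:alltests}, the fictitious forecast $\tilde f_u$ is computed from $f^u$, $g^u$ and $\omega^{u-1}$. These are available by period $u+d_u$, which is when $g^*$ first needs it. Since $\Lambda$ is a countable union of sets with $\theta\in[\gamma,1-\gamma]$, it remains to bound $\E\sum_t(q_t-r_t)^2$ uniformly over disclosures.

Here $q_t=\E[\theta\mid\G_t]$ is a martingale, with $q_0=\E\theta$. Put $e_u=\E(q_u-q_{u-1})^2$. The forecast $r_t$ is the conditional mean of $q_t$ given a $\sigma$-algebra that contains $\G_{u(t)}$. Hence
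\[
\E(q_t-r_t)^2\le\E(q_t-q_{u(t)})^2=\sum_{u(t)<u\le t}e_u.
\]
Each index $u$ appears for exactly $d_u$ values of $t$. Moreover,
\[
\sum_{v\ge u}e_v\le\E(\theta-q_{u-1})^2\le\frac1u.
\]
The last inequality follows by comparing $q_{u-1}$ with the estimate $\frac12$ when $u\le2$, and with the mean of the first $u-2$ outcomes when $u\ge3$. With $d_0=0$, we conclude that
\[
\E\sum_t(q_t-r_t)^2\le\sum_ud_ue_u=\sum_u(d_u-d_{u-1})\sum_{v\ge u}e_v\le\sum_u\frac{d_u-d_{u-1}}u=\sum_u\frac{d_u}{u(u+1)}<\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:delay}(b)]
Let $\theta=\frac12+\sum_{k\ge1}4^{-k}\xi_k\in[\frac16,\frac56]$, where the $\xi_k$ are independent fair signs. The signal in period $t_k=16^k$ is $\xi_k$, and all other signals are constant. The informed expert announces $q_t$. Fix the charlatan's seed. The process \eqref{eq:hell} remains a supermartingale with $g$ in place of $r$, so it suffices to prove that $\sum_t(q_t-g_t)^2=\infty$ almost surely.

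Let $l_k=\min\{d_{t_k},t_k\}$ and $w_k=l_k/t_k\le1$. Since $\sum_{t_{k-1}<t\le t_k}d_t/t^2\le16\,d_{t_k}/t_k$, the hypothesis gives $\sum_kw_k=\infty$. Put
\[
R_k=\sum_{t_k\le t<t_k+l_k}(q_t-g_t)^2,
\]
and let $\mathcal A_k$ be generated by $\xi^{k-1}$ and $\omega^{2t_k}$. These $\sigma$-algebras increase, and $R_k$ is $\mathcal A_{k+1}$-measurable.

In the periods that make up $R_k$, the charlatan has seen no forecast that depends on $\xi_k$. So $g_t$ is $\mathcal A_k$-measurable. In the same periods, $q_t$ is a function of $(\xi^k,\omega^{t-1})$ and lies within $4^{-k}/3$ of $\frac12+\sum_{j\le k}4^{-j}\xi_j$. Changing $\xi_k$ therefore moves $q_t$ by at least $4^{-k}$. Given $\mathcal A_k$, the two possible values of $R_k$ thus add up to at least $w_k/2$. Hence
\[
\Pr(R_k\ge w_k/4\mid\mathcal A_k)\ge\lambda_k:=\min_{a=\pm1}\Pr(\xi_k=a\mid\mathcal A_k).
\]
By L\'evy's extension of the Borel--Cantelli lemma, applied to $w_k1_{\{R_k\ge w_k/4\}}$, it suffices to show that $\sum_kw_k\lambda_k=\infty$ almost surely.

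Condition on $\xi^{k-1}$, and let $Q_\pm$ be the law of $\omega^{2t_k}$ given $\xi_k=\pm1$. Bounding $1/\lambda_k$ by the sum of the reciprocals of the two posterior probabilities gives
\[
\E[1/\lambda_k\mid\xi^{k-1}]\le3+\tfrac12\sum_{\omega^{2t_k}}\Big(\frac{Q_+^2}{Q_-}+\frac{Q_-^2}{Q_+}\Big).
\]
The laws $Q_\pm$ are mixtures of iid laws whose parameters differ by at most $3\cdot4^{-k}$ and satisfy $\theta(1-\theta)\ge\frac18$. By joint convexity of $x^2/y$, each of $\sum Q_+^2/Q_-$ and $\sum Q_-^2/Q_+$ is at most $(1+72\cdot16^{-k})^{2t_k}\le e^{144}$. So $\E[1/\lambda_k]\le C$ for an absolute constant $C$.

Finally, fix $M$ and let $B=\{\sum_kw_k\lambda_k\le M\}$. By Cauchy--Schwarz, $\E[\lambda_k1_B]\ge\Pr(B)^2/C$. Therefore $M\ge C^{-1}\Pr(B)^2\sum_{k\le n}w_k$ for every $n$, which forces $\Pr(B)=0$.
\end{proof}

\end{document}
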